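\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{A Short Convergence Proof for ADMM-based Bilevel Descent Aggregation, with a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regularization weights in sparse models can be selected by bilevel optimization. Xiao, Liu, Li and Ding recently combined the alternating direction method of multipliers (ADMM) with bilevel descent aggregation (BDA) for this purpose, and stated a convergence theorem that allows several lower-level solutions. Their proof treats the ADMM step as one firmly non-expansive map of the primal variable. In that setting we derive all their conclusions from one descent inequality and two elementary facts on real sequences, with no case analysis, no imported rate estimate and no bound on the step-size constant. The actual ADMM step is not such a map, however, and a two-dimensional Lasso example shows that the theorem is false as printed. We therefore also carry out the argument for the actual recursion. The theorem holds for all problem data once the lower-level constraint is kept in the primal subproblem. It holds for the unchanged algorithm when the penalties are separable and the constraint set is a box with the lower-level solutions in its interior.
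\end{abstract}

\begin{IEEEkeywords}
Bilevel programming; Descent aggregation; ADMM; Lyapunov function; Counterexample.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{S}{parse} recovery asks for a vector with few nonzero entries that explains noisy data $b\approx Ax$, where $A\in\mathbb{R}^{m\times n}$. A common estimate is a point of
\begin{equation}\label{LL}
\V(\lambda):=\argmin_{x\in\X}\big\{\Q(Ax-b)+\R(x,\lambda)\big\},\qquad
\R(x,\lambda):=\sum_{i=1}^r\lambda_i\R_i(x),
\end{equation}
with a loss $\Q$, penalties $\R_i$ and a compact convex set $\X$. Choosing the weights $\lambda$ by a validation loss $\F$ leads to the bilevel problem
\begin{equation}\label{BL}
\min_{x\in\X,\ \lambda\in\Lambda}\ \F(x,\lambda)\quad\text{s.t.}\quad x\in\V(\lambda).
\end{equation}

When $\V(\lambda)$ has several points, the inner solver must find one that is best for $\F$. The BDA method of Liu et al.\ \cite{LMY20,LMY21} does so by mixing a vanishing upper-level gradient step into each lower-level step. Liu et al.\ \cite{LLZ22,LLZ23} extended it to averaged non-expansive lower-level operators. The analysis in \cite{LLZ22} uses a two-case argument that goes back to Cabot \cite{Cab05} (see also Solodov \cite{Sol07}), together with a separate residual estimate that is uniform in $\lambda$.

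Xiao et al.\ \cite{XLLD26} take an ADMM sweep as the lower-level step. Their main result, \cite[Theorem 4]{XLLD26}, says that minimizing the validation loss of the $J$-th inner iterate solves \eqref{BL} as $J\to\infty$. The proof passes through four lemmas, two propositions and an intermediate theorem. It repeats the two-case argument and quotes the residual estimate from \cite[Proposition A.2]{LLZ22}. From \cite[Lemma IV.2]{XLLD26} onward, it regards the primal update as a fixed firmly non-expansive operator whose fixed points are the lower-level solutions. This description is incorrect, because the update depends on the current multipliers. In Section \ref{sec:ex} we show that both conclusions of the theorem can fail, so the printed statement cannot be proved without a change.

In this paper we prove those conclusions in three settings, by one method. The first is the operator setting in which the proof of \cite{XLLD26} takes place. There the entire argument consists of Lemmas \ref{lem:window} and \ref{lem:sub}, Proposition \ref{prop:op} and the few lines proving Theorem \ref{thm}. The other two concern the actual ADMM recursion, to which the earlier argument does not apply. One allows all data in \eqref{BL} and restores the constraint $x\in\X$, which \cite{XLLD26} omits when splitting \eqref{LL}. The other leaves the algorithm unchanged and covers elastic-net penalties, with any convex loss, on a box containing the solutions in its interior. In each setting the step-size constant is arbitrary, and the residual is $O(j^{-1/6})$, compared with $O(j^{-1/8}\sqrt{\ln j})$ in \cite[Theorem 2]{XLLD26}.

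Several ingredients are borrowed. The reduction to properties (U) and (P) below is the recipe of \cite{LMY20,LMY21,LLZ22}. Lemma \ref{lem:sub} is a variant of the subsequence lemmas of Maing\'e \cite{Mai08} and of Saejung and Yotkaew \cite{SY12}, and controlling the distance to a solution set by compactness is in the spirit of Yamada and Ogura \cite{YO04}. Reading a primal-dual sweep as a proximal step, and comparing consecutive steps to obtain a last-iterate rate, follows He and Yuan \cite{HY12,HY15}. The gap term in Lemma \ref{lem:energy} resembles the gap function of Fukushima \cite{Fuk92}, and our treatment of boxes adapts the proximal decomposition studied by Yu \cite{Yu13}. We have not seen elsewhere the estimates of Lemma \ref{lem:energy}, which handle the averaging of a single ADMM block.

Section \ref{sec:pre} collects the tools and Section \ref{sec:alg} recalls the algorithm. The proofs are in Section \ref{sec:conv}, the counterexample is in Section \ref{sec:ex}, and Section \ref{sec:con} sums up.

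\section{Preliminaries}\label{sec:pre}
We write $\|\cdot\|$ for the Euclidean norm. For a positive semidefinite matrix $\M$ we put $\ip{u}{v}_\M=\ip{\M u}{v}$ and $\|u\|_\M^2=\ip{u}{u}_\M$. The indicator function, normal cone and projection of a nonempty closed convex set $\X$ are $\delta_\X$, $N_\X$ and $\Pi_\X$. A map $\T$ is firmly non-expansive if
$\|\T u-\T v\|^2+\|(u-\T u)-(v-\T v)\|^2\le\|u-v\|^2$ for all $u,v$.

We use the following textbook facts; see \cite{Roc70}. Projections are non-expansive. Subdifferentials of closed proper convex functions are monotone and have closed graphs. On a bounded set, a finite convex function is Lipschitz and has nonempty, uniformly bounded subdifferentials. For finite convex $f$ and $h$, the subdifferential of $h(Ax-b)+f(x)+\delta_\X(x)$ is $A^\top\partial h(Ax-b)+\partial f(x)+N_\X(x)$. The saddle points of a function form a Cartesian product.

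\begin{lemma}\label{lem:window}
Let $K>0$. Suppose that for all $j\ge1$ the numbers $E_j$, $H_j$ and $r_j\ge0$ satisfy
\[
|E_j|\le K,\qquad E_{j+1}+\frac{r_{j+1}^2}{K}\le E_j+\frac Kj,\qquad
H_{j+1}\le H_j+\frac Kj,\qquad H_j\le K\Big(r_j+\frac1j\Big).
\]
Then $H_J\le CJ^{-1/3}$ for $J\ge27$, where $C$ depends only on $K$.
\end{lemma}
\begin{proof}
Put $N=\lceil J^{2/3}\rceil\le J/2$. Summation gives $\sum_{i=J-N+1}^{J}r_i^2\le3K^2$, so one of these indices has $r_i\le2KJ^{-1/3}$. For that index, $H_J\le H_i+2KN/J\le K(r_i+2/J)+2KN/J$.
\end{proof}

\begin{lemma}\label{lem:sub}
Let $\{a_j\}$ be bounded with $\bar a=\limsup a_j$, and let $s_j>0$ with $\sum s_j=\infty$. Then, along some subsequence of indices $j$,
\[
a_{j+1}\to\bar a\qquad\text{and}\qquad\liminf\,(a_{j+1}-a_j)/s_j\ge0 .
\]
\end{lemma}
\begin{proof}
Otherwise there are $\epsilon>0$ and $j_0$ such that $a_{j+1}\le\max\{\bar a-\epsilon,\,a_j-\epsilon s_j\}$ for all $j\ge j_0$. By induction, $a_J\le\max\{\bar a-\epsilon,\,a_{j_0}-\epsilon\sum_{j=j_0}^{J-1}s_j\}$. Letting $J\to\infty$ gives $\bar a\le\bar a-\epsilon$, which is absurd.
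\end{proof}

\section{ADMM-BDA for solving \eqref{BL}}\label{sec:alg}
Fix $\sigma>0$, $\eta\ge0$, $\zeta>\|A\|^2$, $\mu\in(0,1)$ and $s>0$, and set
\[
\theta:=1-\mu,\qquad\rho:=\sigma\zeta,\qquad s_j:=s/(j+1).
\]
Given $\lambda\in\Lambda$ and a fixed starting triple $(y_0,z_0,x_0)$, the inner loop is
\begin{align}
y_{j+1}&=\argmin_{y\in\mathbb{R}^m}\Big\{\Q(y)+\frac\sigma2\|Ax_j-y-b+z_j/\sigma\|^2+\frac{\sigma\eta}2\|y-y_j\|^2\Big\},\label{y}\\
z_{j+1}&=z_j+\sigma(Ax_j-y_{j+1}-b),\label{z}\\
v_{j+1}&=\argmin_{x\in\D}\Big\{\R(x,\lambda)+\ip{2z_{j+1}-z_j}{Ax}+\frac\rho2\|x-x_j\|^2\Big\},\label{v}\\
x_{j+1}&=\Pi_\X(\mu x_j+\theta v_{j+1}-g_{j+1}),\qquad g_{j+1}:=\frac{\mu s_j}{\rho}\nabla_x\F(x_j,\lambda).\label{x}
\end{align}
For $\D=\mathbb{R}^n$ this is exactly Step 1 of ADMM-BDA in \cite{XLLD26}, where $y_j,z_j,v_j,x_j$ are called $y_l^{(j)},z_l^{(j)},x_l^{(j)},x^{(j)}$. Indeed, the matrix $\mathcal S$ of that paper is $\rho I$, and expanding the squares in its $x$-subproblem and using \eqref{z} gives \eqref{v}. We write $x_j(\lambda)$ when the dependence on $\lambda$ matters, and define
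\[
\varphi_J(\lambda):=\F(x_J(\lambda),\lambda),\qquad
\varphi(\lambda):=\min_{x\in\V(\lambda)}\F(x,\lambda),\qquad
\hat\V(\lambda):=\argmin_{x\in\V(\lambda)}\F(x,\lambda).
\]
As in \cite[Theorem 4]{XLLD26}, the outer iterates are minimizers $\lambda^k$ of $\varphi_{J_k}$ over $\Lambda$, with $J_k\to\infty$. We make no claim about other ways of updating $\lambda$. The proofs in \cite{XLLD26} work with the unconstrained lower-level minimizers that lie in $\X$, and assume that some exist. In that case they form exactly the set $\V(\lambda)$ of \eqref{LL}.

The three settings are as follows.
\begin{itemize}
\item[(S1)] In \eqref{x}, $v_{j+1}=\T_\lambda(x_j)$. Each $\T_\lambda$ is firmly non-expansive, its set of fixed points in $\X$ is $\V(\lambda)$, and the map $(x,\lambda)\mapsto\T_\lambda(x)$ has a closed graph.
\item[(S2)] The iteration is \eqref{y}--\eqref{x} with $\D=\X$.
\item[(S3)] The iteration is \eqref{y}--\eqref{x} with $\D=\mathbb{R}^n$. The set $\X$ is a box, each $\R_i$ is a sum of functions of single coordinates, and $\V(\lambda)\subset\operatorname{int}\X$ for all $\lambda\in\Lambda$.
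\end{itemize}
Setting (S1) lists the properties of $\T_\lambda$ that the proof in \cite{XLLD26} uses. Setting (S2) also covers the printed algorithm whenever its points $v_j(\lambda)$ all lie in $\X$, since they then solve \eqref{v} for $\D=\X$ too.

\section{Convergence analysis}\label{sec:conv}
The following hypotheses are part of the problem statement and Assumptions IV.1 and IV.2 of \cite{XLLD26}. They are in force throughout.

\begin{assumption}\label{a1}
The sets $\X\subset\mathbb{R}^n$ and $\Lambda\subset\mathbb{R}^r_+$ are nonempty and compact, and $\X$ is convex. The functions $\Q:\mathbb{R}^m\to\mathbb{R}$ and $\R_i:\mathbb{R}^n\to\mathbb{R}$ are convex.
\end{assumption}
\begin{assumption}\label{a2}
The function $\F$ is continuous on $\X\times\Lambda$. Each $\F(\cdot,\lambda)$ is convex and has an $L$-Lipschitz gradient on $\X$.
\end{assumption}

The letter $C$ denotes constants that do not depend on $j$, on $\lambda$ or on the reference solution. We often drop the argument $\lambda$. We may assume $x_0\in\X$, since otherwise we can start at $x_1$: the proofs use only that the starting data are bounded in $\lambda$ and that $s_j$ has exact order $1/j$.

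We may also assume $\|g_j\|\le C/j$. To see this, note that $\Pi_\X$ ignores components orthogonal to the affine hull of $\X$, so we can take $\nabla_x\F$ parallel to that hull. At a fixed relative interior point this gradient is bounded in $\lambda$, because $\F$ is bounded and convex in $x$. The Lipschitz condition extends the bound to $\X\times\Lambda$.

The theorem will follow from a uniform and a pointwise property of the inner loop:
\begin{itemize}
\item[(U)] If $j_k\to\infty$, $\lambda^k\in\Lambda$ and $(x_{j_k}(\lambda^k),\lambda^k)\to(\bar x,\bar\lambda)$, then $\bar x\in\V(\bar\lambda)$.
\item[(P)] For each $\lambda\in\Lambda$, $\varphi_j(\lambda)\to\varphi(\lambda)$ as $j\to\infty$.
\end{itemize}
We prove (U) first. All limit points are then known to be feasible, and this is why (P) needs no case analysis.

\begin{proposition}\label{prop:op}
Properties (U) and (P) hold in setting (S1).
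\end{proposition}
\begin{proof}
Take $x^*\in\V$ and put $E_j=\|x_j-x^*\|^2$, $H_j=\|x_j-x_{j-1}\|$ and $r_j=\|v_j-x_{j-1}\|$. Firm non-expansiveness gives $\|v_{j+1}-x^*\|^2\le E_j-r_{j+1}^2$, and in particular $r_j\le C$. Dropping the projection in \eqref{x} and using the convexity of $\|\cdot\|^2$ and of $\F$, we get
\begin{equation}\label{descent}
\begin{aligned}
E_{j+1}&\le\|\mu x_j+\theta v_{j+1}-x^*\|^2-2\ip{g_{j+1}}{x_j-x^*}+Cs_j(r_{j+1}+s_j)\\
&\le E_j-\theta r_{j+1}^2-\frac{2\mu s_j}{\rho}\big(\F(x_j)-\F(x^*)\big)+Cs_j(r_{j+1}+s_j).
\end{aligned}
\end{equation}
Since $\Pi_\X$ and $\T_\lambda$ are non-expansive, $H_{j+1}\le H_j+C/j$ and $H_j\le r_j+C/j$. Lemma \ref{lem:window} yields $H_j\le Cj^{-1/3}$. By \eqref{descent}, $\theta r_{j+1}^2\le E_j-E_{j+1}+C/j\le C(H_{j+1}+1/j)$. Hence $\|x_j-\T_\lambda(x_j)\|\le Cj^{-1/6}$, and the closed graph gives (U).

Now fix $\lambda$ and let $a_j=\operatorname{dist}(x_j,\hat\V)^2$. Take the subsequence of Lemma \ref{lem:sub} and refine it so that $x_j\to\bar x$. Then $\bar x\in\V$ by (U). Apply \eqref{descent} with $x^*$ the point of $\hat\V$ nearest to $x_j$, and divide by $s_j$. In the limit we obtain $\F(\bar x)\le\varphi(\lambda)$, so $\bar x\in\hat\V$. As $x_{j+1}\to\bar x$ along the subsequence, $\bar a=0$. This proves (P).
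\end{proof}

A reader interested only in (S1) can go directly to Theorem \ref{thm}. For (S2) and (S3) we need a substitute for \eqref{descent}, which the next three lemmas provide. Write $\omega_j=(y_j,z_j,x_j)$, and let $\Delta$ be the backward difference, so that $\Delta x_j=x_j-x_{j-1}$. Steps \eqref{y} and \eqref{z} say that
\begin{equation}\label{yz}
q_j:=z_j-\sigma\eta\Delta y_j\in\partial\Q(y_j),\qquad \sigma^{-1}\Delta z_j=Ax_{j-1}-b-y_j .
\end{equation}

\begin{lemma}\label{lem:bdd}
In settings (S2) and (S3), $\|\omega_j\|\le C$.
\end{lemma}
\begin{proof}
Let $W_j=\sigma\eta\|y_j\|^2+\sigma^{-1}\|z_j\|^2$, $t=(\sigma\eta\|\Delta y_j\|^2+\sigma^{-1}\|\Delta z_j\|^2)^{1/2}$ and $K=1+\max_{x\in\X}\|Ax-b\|$. From \eqref{yz} we get $\|y_j\|+\|z_j-q_j\|\le C(1+t)$ and
\[
\tfrac12(W_j-W_{j-1}+t^2)=\sigma\eta\ip{\Delta y_j}{y_j}+\sigma^{-1}\ip{\Delta z_j}{z_j}=\ip{z_j}{Ax_{j-1}-b}-\ip{q_j}{y_j}.
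\]
The subgradient inequality and an affine minorant of $\Q$ give
\[
\ip{q_j}{y_j}\ge\Q(y_j)+\max_{\|w\|\le K}\{\ip{q_j}{w}-\Q(w)\}\ge K\|q_j\|-C(1+\|y_j\|)\ge K\|z_j\|+\|y_j\|-C(1+t).
\]
Since $Ct-t^2/2$ is bounded above, $W_j-W_{j-1}\le C-\|y_j\|-\|z_j\|$. Thus $W_j\le\max\{W_{j-1},C\}$. This bounds $z_j$, and then \eqref{yz} bounds $y_j$. Finally, $x_j\in\X$.
\end{proof}

The next lemma writes both settings in one form.

\begin{lemma}\label{lem:form}
In settings (S2) and (S3), for $j\ge1$ there are $u_j\in\D$, $\xi_j\in\partial(\R+\delta_\D)(u_j)$, $\nu_j\in N_\X(x_j)$ and $e_j\in g_j+N_\X(x_j)$ such that
\begin{equation}\label{form}
x_j=\mu x_{j-1}+\theta u_j-e_j,\qquad
\xi_j+\nu_j+A^\top(z_j+\Delta z_j)+\rho(u_j-x_{j-1})=0 .
\end{equation}
Moreover, $\|e_j\|\le C/j$, $\|u_j\|+\|\xi_j\|\le C$, and $\nu_j=0$ in (S2).
\end{lemma}
\begin{proof}
By \eqref{v}, $\chi:=-A^\top(z_j+\Delta z_j)-\rho(v_j-x_{j-1})$ lies in $\partial(\R+\delta_\D)(v_j)$. By \eqref{x}, $d:=\mu x_{j-1}+\theta v_j-g_j-x_j$ lies in $N_\X(x_j)$.

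In (S2), take $u_j=v_j$, $\xi_j=\chi$, $\nu_j=0$ and $e_j=g_j+d$. The point $\mu x_{j-1}+\theta v_j$ is in $\X$, so non-expansiveness of $\Pi_\X$ gives $\|e_j\|\le\|g_j\|$. Lemma \ref{lem:bdd} bounds $\xi_j$.

In (S3), take $e_j=g_j$ and $u_j=v_j-d/\theta$. The first equation in \eqref{form} holds and bounds $u_j$. By separability we can choose $\xi_j\in\partial\R(u_j)$, necessarily bounded, that agrees with $\chi$ in the coordinates where $d$ vanishes. Put $\nu_j=\chi-\xi_j+\rho(v_j-u_j)$, so that the second equation holds. By monotonicity in each coordinate, the entries of $\nu_j$ have the same signs as those of $d$. Since $\X$ is a box, $\nu_j\in N_\X(x_j)$.
\end{proof}

Because $u_j-x_{j-1}=(\Delta x_j+e_j)/\theta$, relations \eqref{yz} and \eqref{form} combine into
\begin{equation}\label{incl}
-\M\Delta\omega_j-\big(0,\,0,\,\xi_j+\rho e_j/\theta\big)\in\G(\omega_j),
\end{equation}
where
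\[
\M:=\begin{pmatrix}\sigma\eta I&0&0\\0&\sigma^{-1}I&A\\0&A^\top&(\rho/\theta)I\end{pmatrix},\qquad
\G(y,z,x):=\begin{pmatrix}\partial\Q(y)-z\\ y+b-Ax\\ A^\top z+N_\X(x)\end{pmatrix}.
\]
The operator $\G$ is monotone, since its linear part is skew-symmetric. The $(z,x)$-block of $\M$ is positive definite, since $\zeta/\theta>\|A\|^2$. From now on $r_j:=\|\Delta\omega_j\|_\M$. Then
\begin{equation}\label{small}
\eta\|\Delta y_j\|+\|\Delta z_j\|+\|\Delta x_j\|\le Cr_j,\qquad\|u_j-x_j\|\le C(r_j+1/j).
\end{equation}

Let $\Omega(\lambda)$ be the set of triples $(y,z,x)$ with $y=Ax-b$, $z\in\partial\Q(y)$ and $-A^\top z\in\partial(\R+\delta_\X)(x)$. These are the saddle points of $\Q(y)+\R(x)+\ip{z}{Ax-y-b}$ with $x\in\X$. By the facts in Section \ref{sec:pre},
\[
\Omega=\{(Ax-b,z,x):x\in\V,\ z\in Z\}
\]
for a nonempty compact set $Z=Z(\lambda)$, which is bounded uniformly in $\lambda$. For $z\in Z$, the vector $-A^\top z$ is a subgradient of $\R+\delta_\D$ at every point of $\V$; in (S3) this uses $\V\subset\operatorname{int}\X$. Consequently every triple in $\Omega$ is a fixed point of the sweep \eqref{y}--\eqref{v}, and
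\begin{equation}\label{flat}
\ip{z}{A(x-x')}=\R(x')-\R(x)\qquad(x,x'\in\V,\ z\in Z).
\end{equation}

For a reference point $\omega^*=(y^*,z^*,x^*)\in\Omega$, define
\[
P(x):=\R(x)-\R(x^*)+\ip{z^*}{A(x-x^*)},\qquad p_j:=\xi_j+A^\top z^*,\qquad\ell_j:=P(u_j)+\ip{p_j}{x_j-u_j}.
\]
The subgradient inequalities at $x^*$ and at $u_j$ read
\begin{equation}\label{minor}
P(x)\ge0=P(x^*),\qquad P(x)\ge\ell_j+\ip{p_j}{x-x_j}\qquad(x\in\D).
\end{equation}
The two sequences used in Proposition \ref{prop:op} are now replaced by
\[
E_j:=\frac\theta2\|\omega_j-\omega^*\|_\M^2+\frac{\mu}{2\theta}r_j^2-\mu\ell_j,\qquad
H_j:=\frac{\mu}{2\theta}r_j^2+P(x_j)-\ell_j .
\]

\begin{lemma}\label{lem:energy}
In settings (S2) and (S3), for $j\ge1$ we have $H_{j+1}\le H_j+C/j$ and
\begin{equation}\label{energy}
E_{j+1}\le E_j-\frac\theta2r_{j+1}^2-\mu s_j\big(\F(x_j)-\F(x^*)\big)+Cs_j\big(r_{j+1}+\|p_j\|+\|p_{j+1}\|\big).
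\end{equation}
\end{lemma}
\begin{proof}
Let $\epsilon_j$ stand for the last term of \eqref{energy}, with a constant that may grow from line to line. Note that $\epsilon_j\le C/j$. Put $w=u_{j+1}-x_j$. By \eqref{form}, $\Delta x_{j+1}=\theta w-e_{j+1}$ and $x_{j+1}-u_{j+1}=-\mu w-e_{j+1}$.

We first apply \eqref{incl} and the monotonicity of $\G$ at $\omega_{j+1}$ and $\omega_j$:
\[
\tfrac12(r_{j+1}^2-r_j^2)\le\ip{\Delta\omega_{j+1}-\Delta\omega_j}{\Delta\omega_{j+1}}_\M
\le-\ip{\Delta p_{j+1}+\tfrac\rho\theta\Delta e_{j+1}}{\Delta x_{j+1}}
\le-\theta\ip{p_{j+1}-p_j}{w}+\epsilon_j .
\]
The definition of $\ell_{j+1}$ gives $\mu\ip{p_{j+1}}{w}\ge P(u_{j+1})-\ell_{j+1}-\epsilon_j$, and \eqref{minor} gives $\ip{p_j}{w}\le P(u_{j+1})-\ell_j$. Multiplying the last display by $\mu/\theta$ and substituting these bounds, we obtain
\begin{equation}\label{key}
\frac{\mu}{2\theta}(r_{j+1}^2-r_j^2)+\theta P(u_{j+1})-\ell_{j+1}+\mu\ell_j\le\epsilon_j .
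\end{equation}
As $P$ is convex and Lipschitz on bounded sets, $P(x_{j+1})\le\mu P(x_j)+\theta P(u_{j+1})+C/j$. Adding this to \eqref{key} gives $H_{j+1}\le H_j-\theta(P(x_j)-\ell_j)+C/j$. The first claim follows, because $P(x_j)\ge\ell_j$.

Next we apply monotonicity at $\omega_{j+1}$ and $\omega^*$, using $(0,0,A^\top z^*)\in\G(\omega^*)$:
\[
\theta\ip{\Delta\omega_{j+1}}{\omega_{j+1}-\omega^*}_\M+\theta\ip{p_{j+1}}{x_{j+1}-x^*}+\rho\ip{e_{j+1}}{x_{j+1}-x^*}\le0 .
\]
The first term equals $\frac\theta2(\|\omega_{j+1}-\omega^*\|_\M^2-\|\omega_j-\omega^*\|_\M^2+r_{j+1}^2)$. The second is at least $\theta\ell_{j+1}$, by \eqref{minor} at $x^*$. Since $e_{j+1}-g_{j+1}\in N_\X(x_{j+1})$ and $\F$ is convex, the third is at least
\[
\rho\ip{g_{j+1}}{x_{j+1}-x^*}\ge\mu s_j\big(\F(x_j)-\F(x^*)\big)-\epsilon_j .
\]
Add \eqref{key} and discard $\theta P(u_{j+1})\ge0$. The terms in $\ell$ sum to $\mu(\ell_j-\ell_{j+1})$, and the result is \eqref{energy}.
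\end{proof}

\begin{proposition}\label{prop:admm}
Properties (U) and (P) hold in settings (S2) and (S3).
\end{proposition}
\begin{proof}
By Lemmas \ref{lem:bdd} and \ref{lem:form} and \eqref{small}, we have $|E_j|\le C$ and $\frac{\mu}{2\theta}r_j^2\le H_j\le C(r_j+1/j)$. Lemmas \ref{lem:energy} and \ref{lem:window} therefore give $r_j\le Cj^{-1/6}$. By \eqref{yz}, \eqref{form} and \eqref{small}, the vectors
\begin{equation}\label{vanish}
u_j-x_j,\qquad q_j-z_j,\qquad Ax_j-b-y_j,\qquad\xi_j+\nu_j+A^\top z_j
\end{equation}
tend to zero uniformly in $\lambda$. Suppose that $j_k\to\infty$ and $(\omega_{j_k}(\lambda^k),\lambda^k)\to(\bar\omega,\bar\lambda)$. Passing to the limit in $q_j\in\partial\Q(y_j)$ and in
\[
\R(x,\lambda)\ge\R(u_j,\lambda)+\ip{\xi_j}{x_j-u_j}+\ip{\xi_j+\nu_j}{x-x_j}\qquad(x\in\X)
\]
shows that $\bar\omega\in\Omega(\bar\lambda)$. Together with Lemma \ref{lem:bdd}, this proves (U).

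Now fix $\lambda$, and write $E_j(\omega^*)$ to show the reference point. Let $\hat\Omega=\{(Ax-b,z,x):x\in\hat\V,\ z\in Z\}$, and let $a_j$ be the minimum of $E_j$ over this compact set, attained at $\omega_j^*$. If $\omega_j\to\bar\omega=(\bar y,\bar z,\bar x)$ along a subsequence, then $\bar\omega\in\Omega$. By \eqref{flat}, $P(\bar x)=0$ and $\ip{\bar z-z^*}{A(\bar x-x^*)}=0$. Hence, along that subsequence and uniformly in $\omega^*\in\hat\Omega$,
\begin{equation}\label{limit}
E_j(\omega^*)\to\frac{\theta\sigma\eta}2\|\bar y-y^*\|^2+\frac{\theta}{2\sigma}\|\bar z-z^*\|^2+\frac\rho2\|\bar x-x^*\|^2 .
\end{equation}

Take the subsequence of Lemma \ref{lem:sub} and refine it so that $\omega_j\to\bar\omega$ and $\omega_j^*$ converges. The limit of $\omega_j^*$ minimizes the right side of \eqref{limit} over $\hat\Omega$. Since $z^*$ ranges over $Z$ independently of $x^*$, and $\bar z\in Z$, this forces $z_j^*\to\bar z$. Also $\nu_j=\nu_{j+1}=0$ eventually; in (S3) this is because $x_j,x_{j+1}\to\bar x\in\operatorname{int}\X$. By \eqref{vanish}, the vectors $p_j$ and $p_{j+1}$ formed with the reference point $\omega_j^*$ therefore tend to zero. Inequality \eqref{energy} at $\omega_j^*$ now gives
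\[
0\le\liminf\frac{a_{j+1}-a_j}{s_j}\le-\mu\big(\F(\bar x)-\varphi(\lambda)\big).
\]
So $\bar\omega\in\hat\Omega$, and \eqref{limit} shows that $a_j\to0$ along the subsequence. Since $a_{j+1}\le a_j+C/j$ by \eqref{energy}, we get $\bar a\le0$. Applying \eqref{limit} to an arbitrary convergent subsequence of $\{\omega_j\}$, we conclude that every limit point of $\{x_j\}$ is in $\hat\V$. This proves (P).
\end{proof}

\begin{theorem}\label{thm}
Suppose that Assumptions \ref{a1} and \ref{a2} and one of (S1), (S2), (S3) hold. Let $s_j=s/(j+1)$ with any $s>0$, let $J_k\to\infty$, and let $\lambda^k\in\argmin_{\lambda\in\Lambda}\varphi_{J_k}(\lambda)$.
\begin{enumerate}
\item[(a)] Every limit point $(\bar x,\bar\lambda)$ of $\{(x_{J_k}(\lambda^k),\lambda^k)\}$ solves \eqref{BL}: it satisfies $\bar x\in\V(\bar\lambda)$ and $\F(\bar x,\bar\lambda)=\varphi(\bar\lambda)=\min_\Lambda\varphi$. In (S1), $\bar x=\T_{\bar\lambda}(\bar x)$. In (S2) and (S3), $\bar x$ is the $x$-block of a fixed point of the sweep \eqref{y}--\eqref{v} at $\bar\lambda$.
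\item[(b)] $\inf_\Lambda\varphi_{J_k}\to\inf_\Lambda\varphi$ as $k\to\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
Consider a subsequence converging to $(\bar x,\bar\lambda)$. By (U), $\bar x\in\V(\bar\lambda)$, which also gives the fixed-point assertions. For every $\lambda\in\Lambda$, the continuity of $\F$, the choice of $\lambda^k$ and (P) give, along this subsequence,
\[
\inf_\Lambda\varphi\le\varphi(\bar\lambda)\le\F(\bar x,\bar\lambda)=\lim\varphi_{J_k}(\lambda^k)\le\lim\varphi_{J_k}(\lambda)=\varphi(\lambda).
\]
Taking the infimum over $\lambda$ shows that the first four quantities are equal. This proves (a), and it proves (b) along the subsequence. Since $\X\times\Lambda$ is compact, every subsequence contains a convergent one, so (b) holds for the whole sequence.
\end{proof}

The proofs also give $\|v_{j+1}-x_j\|\le Cj^{-1/6}$ for all large $j$, uniformly in $\lambda$. For (S1) this appears in Proposition \ref{prop:op}. In the other settings it follows from \eqref{small} as soon as $u_j=v_j$. That equality always holds in (S2). In (S3) it holds beyond an index independent of $\lambda$, because (U) and compactness keep $x_j(\lambda)$ in $\operatorname{int}\X$ from some such index on.

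\section{A counterexample to the printed statement}\label{sec:ex}
We show that the theorem can fail for $\D=\mathbb{R}^n$, even if the lower-level solution is unique and interior to $\X$. Take
\[
A=(3\ \ 2),\qquad b=11,\qquad\Q(y)=\tfrac12y^2,\qquad\R(x,\lambda)=\lambda\|x\|_1,\qquad\Lambda=[1,2],
\]
and, writing $x=(\alpha,\beta)$,
\[
\X=\{x\in[-4,4]^2:3\alpha+\beta\ge10\},\qquad\F(x,\lambda)=\tfrac12(\alpha-3)^2 .
\]
Choose $\zeta=14>13=\|A\|^2$, $\sigma=1/42$, $\eta=1$, any $\mu\in(0,1)$ and any $s\in(0,1/3)$. Then $\rho=1/3$ and $L=1$, so all hypotheses of \cite[Theorem 4]{XLLD26} hold, including its condition $s<\rho/L$.

The point $x^*(\lambda)=((33-\lambda)/9,\,0)$ satisfies $-A^\top(Ax^*-b)=\lambda(1,2/3)\in\lambda\,\partial\|\cdot\|_1(x^*)$, so it solves the Lasso problem over $\mathbb{R}^2$. Any other solution has the same residual, by strict convexity of $\Q$, and hence the same subgradient. As $2/3<1$, its second coordinate is zero, so it equals $x^*(\lambda)$. This point is interior to $\X$, because $10/3<(33-\lambda)/9<4$. Therefore
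\[
\V(\lambda)=\{x^*(\lambda)\},\qquad\varphi(\lambda)=\frac{(6-\lambda)^2}{162},\qquad\min_\Lambda\varphi=\frac8{81}.
\]

Start from $y_0=z_0=0$ and $x_0=(3,1)\in\X$. Since $Ax_0=b$, steps \eqref{y} and \eqref{z} return $y_1=z_1=0$. Step \eqref{v} soft-thresholds $x_0$ at the level $\lambda/\rho\ge3$, so $v_1=0$. Also $g_1=0$. For all $x\in\X$ we have $\ip{\mu x_0-x_0}{x-x_0}=-\theta(3\alpha+\beta-10)\le0$, so $x_1=\Pi_\X(\mu x_0)=x_0$. By induction,
\[
x_J(\lambda)=(3,1)\notin\V(\lambda)\qquad\text{and}\qquad\varphi_J(\lambda)=0\qquad\text{for all $J$ and $\lambda$.}
\]
Thus no limit point is feasible for \eqref{BL}, and $\inf_\Lambda\varphi_J=0$ does not tend to $8/81$. Both parts of \cite[Theorem 4]{XLLD26} fail. The example also locates the error: $\|v_1-x^*\|>3>\|x_0-x^*\|$, contrary to \cite[Lemma IV.3(a)]{XLLD26}. With $\D=\X$, Theorem \ref{thm} applies to the same data.

\section{Conclusion}\label{sec:con}
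Proving uniform feasibility before optimality reduces the convergence analysis of descent aggregation to one descent inequality and two scalar lemmas. This gives a short proof of the theorem of Xiao et al.\ in the operator setting that their argument uses. For the ADMM recursion itself the printed statement is false in general. The same method proves it for all problem data when the primal subproblem is solved over $\X$, and for the unchanged algorithm with separable penalties on a box that contains the lower-level solutions in its interior.

\end{document}
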